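# Instance Encoding Cannot Beat Subsampling Against Reconstruction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding tries to protect training data by publishing only a randomized encoding of each example or small batch. Impossibility results are known for distinguishing attacks, but they leave open whether an encoding can at least prevent reconstruction. We show that in general it cannot, unless the encoders share secret information. We first prove a Bayesian Cramér–Rao type inequality: the number of bits a message carries about the target concept is at most the trace of a Fisher information matrix, and this trace counts the training examples an attacker recovers exactly. We then exhibit classes of $2^D$ concepts for which every successful protocol of polynomial size exposes $(1-o(1))D$ examples. This holds even with interaction, unbounded messages, and mixing of $o(D)$ examples at a time. Publishing a random subsample in the clear matches the bound.

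## 1 Introduction

The data needed to train a model is often divided among parties who are unwilling to disclose it. Instance encoding offers them a simple procedure. Each party randomly transforms its examples and publishes the result, and a model is trained on what was published. Noisy features, mixtures of images (Huang et al., 2020) and defended mini-batch gradients all take this form.

However, it is unclear how much protection such a procedure can give. Carlini et al. (2021) considered two attack models. For distinguishing attacks they proved impossibility results. For reconstruction attacks they broke one scheme, InstaHide. Preventing reconstruction is a much weaker requirement, and later work has certified it for particular encoders (Maeng et al., 2023; Hwang et al., 2026). The general question has remained:

> Can every learnable class be learned from polynomially many encoded examples, while each example has only a negligible chance of being reconstructed?

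We answer this question using an idea of Chen, Gürsoy and Lei (2024). They control all estimators at once through the trace of a Fisher information matrix, split the trace over coordinates, and optimize it under a utility constraint. Their estimator is the attacker. We apply the same reasoning to the *learner*, with one coordinate for each possible training example. Successful learning then forces the trace to be large, and each term of the trace is a reconstruction probability. Our contributions are:

- We prove that each bit a message reveals about the target exposes one training example in expectation, whenever the class has enough independence (Theorem 1).
- We deduce that about $D$ examples are exposed in learning a class of $2^D$ concepts. For one-shot encodings the class is explicit and efficiently learnable (Theorem 2). For arbitrary interactive protocols it is a random class (Theorem 3).
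- We show that discarding examples is an optimal encoding for these classes. Reconstruction probability $\beta$ costs $(1+o(1))D/\beta$ examples (Theorem 4 and Corollary 1).

Section 2 sets up the model. Section 3 states the bounds and the attack. Section 4 examines the role of each hypothesis. The proofs are in the appendix.

### 1.1 Related Works

The closest work is Carlini et al. (2021). Chen, Li, Song and Zhuo (2021) gave a provable attack on InstaHide, and Xiao et al. (2024) studied encodings with secret masks. Guo et al. (2022), Maeng et al. (2023) and Hwang et al. (2026) use Fisher information to show that given mechanisms are hard to invert. Bhowmick et al. (2018) obtain such guarantees from local differential privacy with a large parameter. To our knowledge, no earlier result shows that exact reconstruction is unavoidable for all encoders.

Lower bounds for learning are known under local privacy (Kasiviswanathan et al., 2011), short messages (Steinhardt et al., 2016), and queries on several examples at once (Feldman and Ghazi, 2017). An encoder that merely prevents reconstruction need satisfy none of these restrictions. Memorization bounds (Brown et al., 2021; Feldman et al., 2025) concern mutual information with the sample, which can be large when no example is recoverable.

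Several ingredients have precedents. Entropic Bayesian Cramér–Rao bounds for smooth priors are developed by Aras et al. (2019). For a single example, Theorem 1 is close to the standard extractor argument for parities (Chor and Goldreich, 1988). Our weighted second moment is related to the disjointness lemma of Erdős and Tetali (1990) and to posterior resampling in Mossel et al. (2022). Stopping when the true concept becomes too likely resembles the argument of Garg et al. (2018).

## 2 Preliminaries

**Notations.** Let $\mathcal X=\{0,1\}^n$ and $N=2^n$. Information is measured in bits, and $\log$ has base two. A concept is a map $c:\mathcal X\to\{\pm1\}$. A sample $s$ is a tuple of labeled examples. We write $X(s)$ for its set of inputs, $\kappa(s)$ for the number of unordered pairs of positions with equal inputs, and $c\models s$ when $c$ agrees with all its labels.

Throughout, $\mathcal C$ is a class of $2^D$ concepts, where $D$ is a positive integer and $100D^4\le N$. The class is *$k$-wise independent* if a uniform $c\in\mathcal C$ takes independent fair signs on any $k$ or fewer distinct inputs.

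### 2.1 Instance Encoding and Reconstruction Attacks

The target $c$ is uniform in $\mathcal C$. There are $m$ clients. Client $j$ holds a sample $S_j$ of $r$ examples $(x,c(x))$, and all $M=mr$ inputs are independent and uniform. We write $S=(S_1,\dots,S_m)$.

A *protocol* publishes random coins $Z_0$ and then messages $Z_1,\dots,Z_T$. Let $\tau_t=(Z_0,\dots,Z_t)$. The speaker at time $t$ is determined by $\tau_{t-1}$. Its message is any function of $\tau_{t-1}$, its own sample and its own private coins. Messages may be real vectors of any length, and the protocol may be designed for $\mathcal C$. A protocol is *one-shot* if each client sends one message, which does not depend on the other clients' messages.

Ordinary instance encoding is the one-shot case with $r=1$. Larger $r$ allows arbitrary mixing within a batch. Interaction includes federated training with any local gradient defense.

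An *attack* outputs, for each client, a set $G_j\subseteq\mathcal X$ of at most $r$ guesses. The number of examples it recovers exactly is
$$H=\sum_{j=1}^m|G_j\cap X(S_j)|.$$
Blind guessing gives $\mathbb EH\le Mr/N$.

### 2.2 The Bayesian Cramér–Rao Lower Bound

Let $\theta\in\mathbb R^d$ have a smooth prior with information matrix $J_P$, and let an observation have Fisher information $J_F(\theta)$. Under regularity conditions, every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}J_F(\theta)+\operatorname{tr}J_P}.$$
Chen, Gürsoy and Lei (2024) choose noise and pruning to minimize the trace in this bound.

Our prior is supported on finitely many concepts, so this inequality does not apply directly. Theorem 1 is a substitute in which limited independence replaces smoothness.

## 3 Methodology

We first relate reconstruction to a Fisher trace. We then define utility and find the least leakage compatible with it.

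### 3.1 The Leakage Lower Bound

**Definition 1.** The *leakage* $\Lambda$ of a protocol is the supremum of $\mathbb EH$ over attacks that see $\tau_T$ and know the data distribution, including $c$. Its *reconstruction probability* is $\Lambda/M$.

Knowledge of the distribution is the usual assumption in Bayesian reconstruction bounds. The attack in Theorem 3 will not need it.

Consider one client, with sample $S$, and one message $Z$ produced from $S$ by a fixed randomized encoder. For $\theta\in\mathbb R^{\mathcal X}$, tilt the data distribution so that $(x,c(x))$ has probability proportional to $e^{\theta_x}$. Let $J_F(c)$ be the Fisher information of $Z$ about $\theta$ at $\theta=0$. Let $n_x(S)$ count the occurrences of input $x$, and put $\pi_x=\mathbb E[n_x(S)\mid c,Z]$.

**Lemma 1.** Fix $c$, and draw $S'$ afresh from the conditional law of $S$ given $Z$. Then
$$\operatorname{tr}J_F(c)=\sum_{x}\mathbb E\pi_x^2-\frac{r^2}{N},\qquad \mathbb E|X(S)\cap X(S')|\ge\operatorname{tr}J_F(c)-\frac{r^4}{N}.$$

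Thus posterior sampling recovers essentially $\operatorname{tr}J_F(c)$ examples. The same quantity limits the learner.

**Theorem 1.** If $\mathcal C$ is $2r$-wise independent, then every encoder satisfies
$$I(c;Z)\le\mathbb E_c\operatorname{tr}J_F(c)+\frac{2r^2}{N}.$$

**Remark 1.** The coefficient of the trace is optimal: for $Z=S$, both sides equal $r+O(r^2/N)$. Because the coefficient does not grow with $r$, mixing more examples does not improve the trade-off.

### 3.2 Training Utility

**Definition 2.** The learner computes a possibly randomized predictor $h$ from $\tau_T$. The protocol *succeeds* if $\Pr[h(x)\ne c(x)]\le1/5$ for uniform $x$.

Allowing randomized predictors covers models that are applied to encoded test inputs.

Call $\mathcal C$ *separated* if any two of its concepts agree on less than a $\frac12+\frac1{10D}$ fraction of $\mathcal X$. Distinct concepts then disagree on more than $2/5$ of the inputs. So on success, the concept $\hat c$ nearest to $h$ equals $c$.

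For an explicit class, identify $\mathcal X$ with $\mathbb F_{2^n}$ and let $\mathcal B_k$ consist of
$$c_w(x)=(-1)^{w_0+\operatorname{Tr}(w_1x+w_2x^3+\dots+w_kx^{2k-1})},\qquad w_0\in\mathbb F_2,\quad w_1,\dots,w_k\in\mathbb F_{2^n}.$$
This is the dual of an extended BCH code, with $D=kn+1$. We use two classical facts (MacWilliams and Sloane, 1977):

- The class is $2k$-wise independent.
- If $(w_1,\dots,w_k)\ne0$, then $|\mathbb E_xc_w(x)|\le(2k-2)N^{-1/2}$.

Since $c_wc_{w'}=c_{w+w'}$ and $100D^4\le N$, the class is separated. It is learned from raw examples by Gaussian elimination. The class $\mathcal B_1$ consists of the affine parities.

### 3.3 One-Shot Encodings

**Theorem 2 (One-Shot Leakage).** Let $\mathcal C$ be separated and $2r$-wise independent, for example $\mathcal B_k$ with $k\ge r$. Suppose $M^4\le N$. Every one-shot protocol that succeeds with probability at least $1-\delta$ has
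$$\Lambda\ge(1-\delta)D-4.$$

The bound does not decrease with $M$. Additional clients can spread the exposure but cannot reduce its total.

### 3.4 Interactive Encodings

Later speakers can use what is already known about $c$ to hide their examples. Section 4.1 shows that this helps for parities. For a random class it gives almost no benefit.

**Theorem 3 (Interactive Leakage).** There is a separated class of $2^D$ concepts with the following property. Take any $m,r,T$, any protocol and any $\gamma\in(0,1/4]$, and set
$$\ell=\left\lceil\log\frac{4MTDn}{\gamma}\right\rceil,\qquad\omega=D-3r-8\ell.$$
Then Algorithm 1, which sees only the transcript, satisfies
$$\Pr\left[\text{the protocol succeeds and }H<\omega-\sqrt{2rD\ln(1/\gamma)}\right]\le4\gamma+\frac{2M^2}{N}.$$

### 3.5 Optimal Example Pruning

Let $M_0(\delta)=D+2\lceil\log(2/\delta)\rceil$. *Example pruning* uses the public coins to choose $M_0(\delta)$ of the $M$ positions uniformly. Those examples are published unchanged, and the rest are discarded.

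**Theorem 4 (Optimal Example Pruning).** If $\mathcal C$ is separated and $M\ge M_0(\delta)$, example pruning identifies $c$ with probability at least $1-\delta$, and
$$\Lambda\le M_0(\delta)+Mr/N.$$

**Corollary 1.** Let $D$ and $1/\beta\ge1$ be polynomially bounded in $n$, with $D/\log n\to\infty$ and $r=o(D)$. For the class of Theorem 3, consider protocols with polynomially many messages that succeed with probability $1-o(1)$. The least number of examples needed for reconstruction probability at most $\beta$ is
$$(1+o(1))\,D/\beta.$$
In particular, no polynomial number of examples gives negligible reconstruction probability.

### 3.6 Algorithm Design

Let $\nu^c_{j,t}$ be the law of $S_j$ given $\tau_t$ when the target is $c$. Define
$$O_t(c)=\sum_{j=1}^m\sum_{x\in\mathcal X}\nu^c_{j,t}\big(x\in X(S_j)\big)^2.$$
This is the conditional expected number of examples recovered by posterior sampling at time $t$. Apart from repeated inputs, it is the realized value of the sum in Lemma 1, added over clients. The attack waits until it is large.

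**Algorithm 1: Stopped Posterior Sampling**

**Input:** transcript $\tau_T$ and threshold $\omega$. **Output:** guesses $G_1,\dots,G_m$.

1. Compute the learner's predictor and the nearest concept $\hat c$.
2. Find the first $t$ at which $O_t(\hat c)$ is defined and at least $\omega$. If there is none, return empty sets.
3. Independently for each $j$, draw $S_j'\sim\nu^{\hat c}_{j,t}$ and return $G_j=X(S_j')$.

The analysis follows the likelihood ratio of the true concept. It must rise to about $2^D$, and one message can raise it only by a limited factor. We show that it is unlikely to pass through an intermediate level while $O_t$ remains small.

## 4 Examples

### 4.1 Parities with Interaction

Theorem 2 fails for interactive protocols, which is why Theorem 3 needs a different class. Even for parities, however, the leakage cannot vanish.

**Proposition 1.** Let $\mathcal C=\mathcal B_1$, $r=1$ and $M_0(1/10)\le M\le N^{1/4}$, with $n$ large. The least leakage among protocols that succeed with probability at least $9/10$ lies between $1/3200$ and $6$.

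### 4.2 Large Clients

If $r\ge M_0(\delta)$, one client can publish a concept consistent with its sample. This message equals $c$ except with probability $\delta$, so $\Lambda\le r\delta+Mr/N$. In contrast, Theorem 3 gives $\Lambda=\Omega(D)$ when $r\le D/100$, $\log(MTn)=o(D)$, $M^2=o(N)$ and the success probability is at least $1/2$. The threshold for useful mixing is therefore $r=\Theta(D)$, the scale at which a client can learn alone.

### 4.3 Shared Examples

In our model, different encoders share no secret. If they read overlapping sets of examples, the common examples can serve as keys.

**Proposition 2.** Suppose each encoder may read two examples, and an example may be read by several encoders. Then $\mathcal B_k$ can be learned in one shot from $\operatorname{poly}(n,k)$ examples with probability $1-2^{-n}$, so that any single guess at any example is correct with probability $O(2^{-n})$.

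## 5 Discussion

For encoders without shared secrets, weakening the goal from indistinguishability to non-reconstruction does not make instance encoding universal. On the classes above, no encoding improves asymptotically on publishing a subsample.

The results have limits. They are worst-case over classes, and particular tasks can admit good encodings. The attacks are computationally unbounded, like those covered by Fisher information certificates, so they do not rule out cryptographic schemes. They also need not know which of their guesses are correct. Finally, the class in Theorem 3 is not explicit. Finding an efficiently learnable class with interactive leakage $\Omega(D)$ remains open.

## A MISSING PROOFS

### A.1 A Reference Model and a Weighted Moment

Let $P_c$ be the law of the data and coins when the target is $c$. Let $Q$ be their law when all labels are instead independent fair signs. Then $dP_c/dQ=2^M\mathbf 1[c\models S]$.

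Under $Q$, the clients' pairs (sample, private coins) are independent given $\tau_t$, and a message changes only the speaker's conditional law. This follows by induction, since each message depends on the past transcript and on one such pair. Let $q_{j,t}$ be the $Q$-law of $S_j$ given $\tau_t$, and put
$$L_{j,t}(c)=2^rq_{j,t}(c\models S_j),\qquad L_t(c)=\prod_jL_{j,t}(c).$$
Taking conditional expectations gives three facts:

- $L_t(c)$ is the density of $\tau_t$ under $P_c$ with respect to $Q$.
- Under $P_c$, the samples are independent given $\tau_t$, with laws $\nu^c_{j,t}=q_{j,t}(\,\cdot\mid c\models S_j)$.
- The product of $L_{j,t}(c)$ over any fixed set of clients is a nonnegative $Q$-martingale starting at one.

**Lemma 2.** Let $s_1,\dots,s_k$ be independent random samples of size $r$, with arbitrary laws. Put $U=\bigcup_aX(s_a)$ and
$$\Psi(c)=\mathbb E\big[2^{|U|}\mathbf 1[c\models s_1,\dots,s_k]\big],\qquad R(c)=\mathbb E\big[kr-|U|\ \big|\ c\models s_1,\dots,s_k\big],$$
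with $R(c)=0$ if the conditioning event has probability zero. Then:

1. $\mathbb E_c\Psi(c)\le1$ if $c$ is $kr$-wise independent.
2. $\Psi(c)\ge2^{-R(c)}\prod_a\big(2^r\Pr[c\models s_a]\big)$ for every $c$.

*Proof.* For fixed samples, the probability over $c$ of agreeing with all of them is either $0$ or $2^{-|U|}$. This proves the first claim. For the second, write
$$\Psi(c)=\prod_a\big(2^r\Pr[c\models s_a]\big)\cdot\mathbb E\big[2^{|U|-kr}\mid c\models s_1,\dots,s_k\big]$$
and apply Jensen's inequality. ∎

### A.2 Proof of Lemma 1

The score of $S$ in coordinate $x$ is $n_x(S)-r/N$. The support of $S$ is finite and does not depend on $\theta$. So the score of $Z$ is the conditional expectation $\pi_x-r/N$. Squaring, summing and using $\sum_x\pi_x=r$ gives the identity.

Since $S$ and $S'$ are conditionally independent given $Z$,
$$\mathbb E\sum_xn_x(S)n_x(S')=\operatorname{tr}J_F(c)+r^2/N.\tag{1}$$
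The sum on the left is at most $r^2$. It equals $|X(S)\cap X(S')|$ unless $S$ or $S'$ repeats an input. Both samples have the original sampling law, so a repeat has probability at most $r^2/N$. This gives the inequality. ∎

### A.3 Proof of Theorem 1

Use the reference model with one client, and write $L(c)$ for the density of $Z$. For each value of $Z$, apply Lemma 2 to two independent draws from $Q(S\in\cdot\mid Z)$. This gives $\mathbb E_c[L(c)^22^{-R(c)}]\le1$.

Let $P$ be the true joint law of $(c,Z)$. Changing measure,
$$\mathbb E_P\big[L(c)2^{-R(c)}\big]=\mathbb E_Q\mathbb E_c\big[L(c)^22^{-R(c)}\big]\le1.$$
Jensen's inequality now gives $\mathbb E_P\log L(c)\le\mathbb E_PR(c)$. The left side is the average divergence of the law of $Z$ under $P_c$ from its law under $Q$, and is therefore at least $I(c;Z)$.

Given $(c,Z)$, the samples $S$ and $S'$ of Lemma 1 are independent posterior draws. Hence
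$$\mathbb E_PR(c)=\mathbb E\big[2r-|X(S)\cup X(S')|\big]\le\mathbb E\Big[\kappa(S)+\kappa(S')+\sum_xn_x(S)n_x(S')\Big].$$
The two $\kappa$ terms contribute at most $r^2/N$ in total. Equation (1) finishes the proof. ∎

### A.4 Proof of Theorem 2

Success implies $\hat c=c$, so Fano's inequality gives $I(c;\tau_T)\ge(1-\delta)D-1$. The messages are independent given $(c,Z_0)$, and $Z_0$ is independent of $c$. Therefore
$$I(c;\tau_T)\le\sum_jI(c;Z_j\mid Z_0).$$
For each client and each value of $Z_0$, use the posterior sampling attack. Lemma 1 and Theorem 1 give
$$\Lambda\ge\sum_jI(c;Z_j\mid Z_0)-\frac{3mr^4}{N}\ge(1-\delta)D-4,$$
because $mr^4\le M^4\le N$. ∎

### A.5 Proof of Theorem 3

**Step 1: choosing the class.** A *list system* $W$ consists of $2m$ lists, each containing $b$ samples of size $r$. Let $\Psi_W$ and $R_W$ be the quantities of Lemma 2 when one entry is drawn uniformly from each list.

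We claim that some separated class satisfies, for all positive integers $m,b,r,k$ and all such $W$,
$$|\{c\in\mathcal C:\Psi_W(c)\ge2^k\}|\le6\cdot2^{D-k}+V,\qquad V=4mbr(n+1)+k.\tag{2}$$

Draw $2^D$ independent uniformly random functions. By Lemma 2 and Markov's inequality, the count in (2) is binomial with mean at most $2^{D-k}$. A binomial variable is at least $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. So (2) fails for a given $W$ and $k$ with probability at most $2^{-V}$.

There are $2^{2mbr(n+1)}$ list systems with given parameters. Since $mbr\ge m+b+r-2$, the total failure probability is at most
$$\sum_{m,b,r,k\ge1}2^{-2mbr(n+1)-k}\le\sum_{m,b,r\ge1}16^{-(m+b+r-2)}<\frac1{10}.$$
By Hoeffding's inequality, separation fails with probability at most $\frac12\,4^De^{-N/(50D^2)}\le\frac12\,4^De^{-2D^2}<\frac12$. So a class with both properties exists, and we fix it.

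Now fix a protocol and $\gamma$. The theorem is trivial if $\omega\le0$, so assume $\omega\ge1$. Put
$$u=D-2r-5\ell,\qquad k=2u-\omega-3,\qquad b=\lceil32m^22^r/\gamma\rceil.$$
Then $1\le k\le2D$ and $\omega+2\le D$. Also,
$$V\le266\,M^3Dn\,2^r/\gamma\le2^{r+3\ell}.\tag{3}$$

**Step 2: few concepts have high likelihood and small overlap.** Take any laws $q_1,\dots,q_m$ on samples of size $r$, and put $L_j(c)=2^rq_j(c\models s)$. Let $R(c)$ be the quantity of Lemma 2 for two independent draws from each $q_j$. Define
$$A=\Big\{c\in\mathcal C:\ \prod_jL_j(c)\ge2^u,\quad\min_jL_j(c)\ge\frac\gamma m,\quad R(c)\le\omega+1\Big\}.$$
We show that
$$|A|\le2D\,(6\cdot2^{D-k}+V).\tag{4}$$

Form a random list system $W$ by drawing two independent lists of $b$ independent samples from each $q_j$. Fix $c\in A$ and let $a_j=2^{-r}L_j(c)$, so that $ba_j\ge32m$.

For each list, divide its fraction of entries consistent with $c$ by the corresponding $a_j$. Let $Y$ be the product of these $2m$ ratios. Then $\mathbb EY=1$ and
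$$\mathbb EY^2\le\Big(1+\frac1{32m}\Big)^{2m}<\frac98.$$
Chebyshev's inequality gives $\Pr[Y\ge1/2]\ge1/2$.

Condition on which entries are consistent with $c$, for any pattern with $Y\ge1/2$. Every list then has a consistent entry. The consistent entries are independent draws from the laws $q_j(\cdot\mid c\models s)$. So $R_W(c)$ is nonnegative with conditional mean $R(c)\le\omega+1$. By Markov's inequality, $R_W(c)\le\omega+2$ with conditional probability at least $1/(\omega+2)\ge1/D$.

When both events occur, Lemma 2 gives
$$\Psi_W(c)\ge2^{-\omega-2}\,Y\prod_jL_j(c)^2\ge2^k.$$
The expected left side of (2) is thus at least $|A|/(2D)$. Since (2) holds for every $W$, this proves (4).

**Step 3: the threshold is reached.** Let $A_t$ and $R_t$ be the objects of Step 2 for the laws $q_{1,t},\dots,q_{m,t}$. We exclude four events.

*(a) The protocol succeeds but $L_T(c)<\gamma2^D$.* Success implies $\hat c=c$, so the probability is at most
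$$2^{-D}\sum_{c}\mathbb E_Q\big[L_T(c)\,\mathbf 1[\hat c=c,\ L_T(c)<\gamma2^D]\big]\le\gamma.$$

*(b) Some $L_{j,t}(c)$ is below $\gamma/m$.* Fix $c$ and $j$, and let $\rho$ be the first such time. By optional stopping,
$$P_c(\rho\le T)=\mathbb E_Q\big[L_\rho(c)\mathbf 1_{\rho\le T}\big]\le\frac\gamma m\,\mathbb E_Q\prod_{i\ne j}L_{i,\rho\wedge T}(c)=\frac\gamma m.$$
Summing over $j$ gives probability at most $\gamma$.

*(c) The quantity $K_t=\mathbb E_{P_c}[\kappa(S)\mid\tau_t]$ exceeds $1/4$ at some time.* This is a nonnegative martingale with mean at most $M^2/(2N)$. By the maximal inequality, the probability is at most $2M^2/N$.

*(d) For some $t\ge1$, both $c\in A_t$ and $L_t(c)\le2^{u+r}m/\gamma$.* Changing measure to $Q$ and using (4) and (3), the probability is at most
$$T\,\frac m\gamma\,2^{u+r-D}\cdot2D\,(6\cdot2^{D-k}+V)\le2^{\ell-1+r}\big(48\cdot2^{\omega-u}+V2^{u-D}\big)\le24\cdot4^{-\ell}+2^{-\ell-1}\le\frac\gamma2.$$
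The last inequality uses $2^{-\ell}\le\gamma/4$ and $\gamma\le1/4$.

Next we compare $R_t$ with $O_t$. Draw $S_j',S_j''$ independently from $\nu^c_{j,t}$, and let $U_j=X(S_j')\cup X(S_j'')$. Then
$$2M-\Big|\bigcup_jU_j\Big|\le\sum_j\Big(|X(S_j')\cap X(S_j'')|+\kappa(S_j')+\kappa(S_j'')\Big)+\sum_{i<j}|U_i\cap U_j|.$$
The clients are conditionally independent. So $\mathbb E|U_i\cap U_j|$ is at most four times the posterior expected number of equal-input pairs between $S_i$ and $S_j$. Consequently,
$$R_t(c)\le O_t(c)+4K_t.\tag{5}$$

Suppose the protocol succeeds, none of (a)–(c) occurs, and $O_t(c)<\omega$ for all $t$. Since
$$L_0(c)=1<2^u\le\gamma2^D\le L_T(c),$$
there is a first $t\ge1$ with $L_t(c)\ge2^u$. By (5), $c\in A_t$. Only one factor changed at time $t$, from at least $\gamma/m$ to at most $2^r$. Hence $L_t(c)\le2^{u+r}m/\gamma$, and (d) occurs.

Let $\sigma$ be the first time with $O_\sigma(c)\ge\omega$, or $\infty$ if there is none. We have shown that
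$$\Pr[\text{success and }\sigma=\infty]\le\tfrac52\gamma+2M^2/N.\tag{6}$$

**Step 4: sampling recovers the examples.** Consider Algorithm 1 run with $c$ in place of $\hat c$, using the same coins. The two versions coincide on success.

For fixed $c$, the time $\sigma$ is a stopping time. Condition on $c$, on $\sigma\le T$ and on $\tau_\sigma$. The true samples and the attack's samples are then independent draws from the laws $\nu^c_{j,\sigma}$. So $H$ is a sum of independent variables in $[0,r]$, with mean $O_\sigma(c)\ge\omega$. The Chernoff bound gives conditional probability at most $\gamma$ that
$$H<\omega-\sqrt{2r\omega\ln(1/\gamma)}.$$
Adding (6) and using $\omega\le D$ proves the theorem. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

Write $M_0=M_0(\delta)$. The probability that some wrong concept agrees with $M_0$ examples is at most
$$2^D\Big(\frac12+\frac1{10D}\Big)^{M_0}\le e^{1/5}\Big(\frac{e^{1/5}}2\Big)^{M_0-D}\le\delta,$$
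since $(e^{1/5}/2)^2<1/2$. An unpublished input is uniform given $c$ and the transcript. It therefore lies in its client's guess set with probability at most $r/N$. This proves Theorem 4.

For the upper bound in Corollary 1, take $\delta=1/n$ and round $M_0/(\beta-r/N)$ up to a multiple of $r$.

For the lower bound, we may assume $M\le D/\beta$. Choose $\gamma\to0$ slowly enough that $\gamma\ge1/n$ and $r\ln(1/\gamma)=o(D)$. Then $\ell=O(\log n)=o(D)$, and Theorem 3 gives $\beta M\ge\Lambda\ge(1-o(1))D$. ∎

## B EXAMPLE DETAILS

### B.1 Proof of Proposition 1

**Upper bound.** Write example $j$ as $v_j=(1,x_j,y_j)\in\mathbb F_2^{n+2}$, with its label as a bit. Client $j$ publishes the coset $v_j+U_{j-1}$, where $U_{j-1}=\operatorname{span}(v_1,\dots,v_{j-1})$ is public by induction. The learner obtains $U_m$, so it can find the same consistent concepts as from the raw data.

If $\dim U_{j-1}=k\ge1$, then $x_j$ is uniform on $2^{k-1}$ values given $c$ and the transcript. For $k\le n$, each new example raises the dimension with probability at least $1/2$. So at most two clients see dimension $k$, in expectation. Therefore
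$$\Lambda\le1+\sum_{k\ge1}2\cdot2^{1-k}+M/N\le6.$$

**Lower bound.** At a given time, let $p_j(x)=q_j(x,1)+q_j(x,-1)$. Put
$$w_j=\|p_j\|_2^2,\qquad B=\sum_{i\ne j}\langle p_i,p_j\rangle,\qquad\varepsilon=1/400.$$
The process $B=2\,\mathbb E_Q[\kappa(S)\mid\tau_t]$ is a nonnegative $Q$-martingale with mean at most $M^2/N$. It stays below $\varepsilon$ with $Q$-probability $1-o(1)$.

We have $L_j(c)=1+a_j(c)$, where $a_j(c)=\sum_xc(x)\big(q_j(x,1)-q_j(x,-1)\big)$. Pairwise independence gives $|\mathbb E_ca_ia_j|\le\langle p_i,p_j\rangle$.

Suppose $B\le\varepsilon$ and a set $J$ of clients has $\sum_{j\in J}w_j\le2\varepsilon$. By Markov's inequality, both $|\sum_Ja_j|\le1/4$ and $\sum_Ja_j^2\le1/4$ hold for at least a $1-56\varepsilon=0.86$ fraction of concepts. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\Pr_c\Big[\prod_{j\in J}L_j(c)\ge\tfrac12\Big]\ge0.86.\tag{7}$$

Let $\sigma$ be the first time that $\sum_jw_j\ge\varepsilon$. It does not depend on $c$, and $\sigma\ge1$. If $\sigma=\infty$ and $B\le\varepsilon$, then (7) gives
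$$\mathbb E_c\big[L_T(c)\mathbf 1_{c\ne\hat c}\big]\ge(0.86-2^{-D})/2\ge0.4.$$
The protocol fails with probability at most $0.1$, so such transcripts have $Q$-probability at most $1/4$. Hence, with $Q$-probability at least $1/2$, we have $\sigma\le T$ and $B\le\varepsilon$ at time $\sigma$.

On this event, let $J_0$ consist of the last speaker if its $w_j$ is at least $\varepsilon$, and of all clients otherwise. In either case, $\sum_{j\in J_0}w_j\ge\varepsilon$, and $\sum_{i\ne j}w_i\le2\varepsilon$ for each $j\in J_0$.

The attack draws its guess for client $j$ from $p_j$ at time $\sigma$. Changing measure to $Q$,
$$\mathbb EH=\mathbb E_Q\Big[\mathbf 1_{\sigma\le T}\sum_j\sum_{x,y}q_j(x,y)\,p_j(x)\ \mathbb E_c\Big[2\cdot\mathbf 1_{c(x)=y}\prod_{i\ne j}L_i(c)\Big]\Big].$$
For $j\in J_0$, equation (7) bounds the inner expectation below by $0.86-0.5>1/4$. Thus $\mathbb EH\ge\frac12\cdot\frac14\cdot\varepsilon=1/3200$. ∎

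### B.2 Proof of Proposition 2

We use three published results.

1. Solvability of linear systems over $\mathbb F_2$, and its complement, are in $\oplus\mathrm L$ (Buntrock et al., 1992).
2. A function $f$ whose output bits are in $\oplus\mathrm L$ has a polynomial-size perfect randomized encoding $\hat f$ in which each output bit reads at most four input or random bits. The value of $f$ can be decoded from $\hat f$, and the law of $\hat f$ depends only on that value (Applebaum et al., 2006).
3. Any function of four bits can be decoded from four messages, each reading one of the bits and a common string of $O(1)$ random bits. The joint law of the messages depends only on the function's value (Feige et al., 1994; Ishai and Kushilevitz, 1997).

Take $M_0(2^{-n})$ examples. Each gives one linear equation in the $D$ coefficient bits of the target. Define $f$ on this system by letting its $i$th output be one exactly when no solution has $i$th bit zero. By Theorem 4, $f$ returns the target's coefficients with probability at least $1-2^{-n}$.

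Form $\hat f$, taking each of its random bits from a separate spare example. Transmit each output bit of $\hat f$ by the third result, with one further spare example supplying the common string. Every message then reads at most two examples, and the learner can decode $f$.

The transcript depends on the original examples only through $f$. Given $c$, this value is constant except with probability $2^{-n}$. So a guess at an original example succeeds with probability at most $2\cdot2^{-n}$. Only $O(1)$ input bits of each spare example are read, so a guess at a spare example succeeds with probability $O(2^{-n})$. ∎
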